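# One Backpropagation and Two Forward Passes per Minibatch: A Tight Dimension-Free $\varepsilon^{-10/3}$ Rate at Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaZo-SAM (Refael et al., 2025) replaces one of the two backpropagations of sharpness-aware minimization with two forward passes. Its stated convergence rate corresponds to $\varepsilon^{-4}$ steps to reach gradient norm $\varepsilon$. We determine the best rate available to any algorithm with this budget per minibatch. We assume smooth sample losses, bounded gradient noise, a bounded initial gap, and a population loss of effective rank $k$. For small $\varepsilon$ and sufficiently high dimension, the optimal number of steps is
$$\Theta\big(\min\{\varepsilon^{-4},\ k^{1/3}\varepsilon^{-10/3}\}\big).$$
At fixed $k$, the optimal exponent is $4$ with forward passes alone and $4$ with one backpropagation alone. Combining them lowers it to $10/3$, but cannot reach the exponent $3$ of two backpropagations. The lower bound holds for all randomized adaptive algorithms. It is attained by a method that spends its forward passes in a subspace spanned by sampled gradient differences.

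## 1 Introduction

Backpropagation accounts for much of the time and memory used to train large language models. Sharpness-aware minimization (SAM) performs it twice on each minibatch, and so do the fastest variance-reduced methods. Refael et al. (2025) proposed AdaZo-SAM and its low-rank version LORENZA, which substitute a finite difference for one of the two gradients. Their Theorem 3.1 states a bound of order $T^{-1/2}$ on the average squared gradient norm after $T$ steps, plus a term that vanishes with the perturbation radius.

Stochastic gradient descent (SGD) attains this rate without extra forward passes, whereas two backpropagations allow $T^{-2/3}$. Forward passes are also known to work unusually well when the loss has low effective rank. How much of the gap between these two rates can they close?

We show that at fixed effective rank, in high dimension, the optimal rate is $T^{-3/5}$. Table 1 compares the four budgets.

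**Table 1.** Passes needed to reach gradient norm $\varepsilon\to0$ on the class of Definition 3.1. The parameters $\Delta,\beta,\sigma,k$ are fixed and the dimension is unrestricted. All lower bounds follow from Theorem 3.3.

| Passes on each minibatch | Lower bound | Upper bound |
|---|---|---|
| Forward only, any number | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ (zeroth-order SGD) |
| One backward | $\varepsilon^{-4+\delta}$ for every $\delta>0$ | $\varepsilon^{-4}$ (SGD) |
| **One backward, two forward** | $\boldsymbol{\varepsilon^{-10/3}}$ | $\boldsymbol{\varepsilon^{-10/3}}$ **(Algorithm 1)** |
| Two backward | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ (SPIDER) |

The exponent comes from an exchange rate between the two kinds of passes. Suppose a method uses $B$ backward passes, at most one per minibatch, and $Q$ forward passes. Over the range given in Section 3.3, the optimal budgets satisfy
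$$B^2Q\asymp k\,\varepsilon^{-10}.$$
AdaZo-SAM has $Q=2B$. When $k\gtrsim\varepsilon^{-2}$, its two forward passes cannot improve on SGD by more than a constant factor.

## 2 Related work

**Sharpness-aware minimization.** SAM is due to Foret et al. (2021). Si and Yun (2023) prove that a fixed perturbation radius causes an error floor. Forward and backward passes are also combined in ZO-SAM (Ji et al., 2026) and Addax (Li et al., 2025). Our lower bound limits the information these passes provide, so it does not depend on the radius schedule or the base optimizer.

**Variance reduction.** SGD needs $O(\varepsilon^{-4})$ gradients (Ghadimi and Lan, 2013). With two gradients per sample, the snapshot method of Johnson and Zhang (2013) leads to $O(\varepsilon^{-10/3})$ (Lei et al., 2017), and SPIDER improves this to $O(\varepsilon^{-3})$ (Fang et al., 2018). Algorithm 1 borrows the snapshot structure. The exponent of Lei et al., which is suboptimal with two gradients, turns out to be attainable and optimal for the weaker oracle.

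**Zeroth-order optimization.** Malladi et al. (2023) explain the success of forward-only fine-tuning through effective rank, and Gautam et al. (2024) add variance reduction to it. For noiseless function values, Peng et al. (2026) prove that the randomized complexity at effective rank $k$ is $\Theta(k\varepsilon^{-2})$ in high dimension. We use their global fixed-matrix condition. Drawing search directions from a gradient subspace appears in guided evolution strategies (Maheswaranathan et al., 2019) and in LORENZA.

**Lower bounds.** The closest result is that of Arjevani et al. (2023). They prove $\Omega(\varepsilon^{-4})$ without smoothness of the samples and $\Omega(\varepsilon^{-3})$ with mean-squared smoothness. Both bounds allow several gradients per sample, so neither separates the last two rows of Table 1. We adapt their smooth selector of the active coordinate, and we use hidden directions and soft projections as in Carmon et al. (2020). Our accounting of Gaussian measurements is in the spirit of Arias-Castro et al. (2013).

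## 3 Method

We first define the problem, then give the algorithm and the lower bound. All proofs are in Appendix A.

### 3.1 Losses and passes

We flatten the weights into $w\in\mathbb R^d$ and write $F(w)=\mathbb E_\xi f(w;\xi)$, where $\xi$ is a minibatch.

**Definition 3.1.** For an integer $k\ge1$, the class $\mathcal P(\Delta,\beta,\sigma,k)$ consists of the problems with the following properties.

1. Every $f(\cdot;\xi)$ is $\beta$-smooth, and $F(0)-\inf F\le\Delta$.
2. $\|\nabla f(w;\xi)-\nabla F(w)\|\le\sigma$ for all $w$ and $\xi$.
3. Some matrix $0\preceq H\preceq\beta I$ with $\operatorname{tr}H\le k\beta$ satisfies, for all $w$ and $v$,
$$F(w+v)\le F(w)+\langle\nabla F(w),v\rangle+\tfrac12v^\top Hv. \tag{1}$$

We call $k$ the *effective rank*. Condition 3 is no restriction when $k=d$.

Refael et al. assume a bound on the loss in place of the gap and noise bounds. Smooth losses with $|f|\le C$ satisfy conditions 1 and 2 with $\Delta=2C$ and $\sigma^2=16\beta C$. Our class also contains losses that are unbounded above, and the lower bound uses such losses.

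A *forward pass* returns $f(w;\xi)$, and a *backward pass* returns $\nabla f(w;\xi)$. A backward pass is *repeated* if its minibatch has already received one. Algorithms may draw independent minibatches, return to old ones, randomize, and choose every query adaptively. They know $\Delta,\beta,\sigma,k$, but not $H$. Budgets must hold on every run.

An algorithm *solves* the class if its output satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ on every member. Throughout,
$$N=\frac{\Delta\beta}{\varepsilon^2},\qquad \kappa=\frac{\sigma}{\varepsilon}.$$

### 3.2 Zeroth-order correction in a sampled subspace

Noise spread thinly over many directions does little harm in (1), because $H$ has small trace. Noise concentrated in a few directions can be located by backward passes. Algorithm 1 uses forward passes to reduce the variance in those directions. Write
$$D_\mu(w,u;\xi)=\frac{f(w+\mu u;\xi)-f(w-\mu u;\xi)}{2\mu}.$$

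> **Algorithm 1.** Subspace-corrected SGD
>
> **Input:** an integer epoch length $s$. Set
> $$n=ks,\quad b=\lceil48\kappa^2/s\rceil,\quad \ell=48ks^2,\quad \eta=\frac1{2\beta},\quad \mu=\frac{\varepsilon}{7\beta(n+3)^{3/2}}.$$
> Start at $0$ and run $M=\lceil16N/s\rceil$ epochs. Every gradient uses a fresh minibatch.
>
> **Block 1 (snapshot).** Call the current point $w_0$. Let $\bar g$ be the mean of $sb$ gradients at $w_0$. Run Blocks 2–4 for $t=0,\dots,s-1$.
>
> **Block 2 (subspace).** Draw $J$ uniformly from $\{0,\dots,n-1\}$. Form $\zeta_1,\dots,\zeta_J$, each a difference of two gradients at $w_t$. Let $P_t$ be the orthogonal projector onto their span.
>
> **Block 3 (correction).** For fresh $\xi_i$ and independent $u_i\sim\mathcal N(0,P_t)$, set
> $$Z_t=\frac1\ell\sum_{i=1}^{\ell}\big[D_\mu(w_t,u_i;\xi_i)-D_\mu(w_0,u_i;\xi_i)\big]u_i.$$
>
> **Block 4 (update).** Let $\hat g_t$ be the mean of $b$ gradients at $w_t$. Set
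> $$v_t=(I-P_t)\hat g_t+P_t\bar g+Z_t,\qquad w_{t+1}=w_t-\eta v_t.$$
>
> **Output:** one of the $Ms$ points $w_t$ with $t<s$, chosen uniformly.

Block 3 uses four forward passes per minibatch. To fit the budget of AdaZo-SAM, replace $D_\mu(w_t,u_i;\xi_i)$ by $\langle\nabla f(w_t;\xi_i),u_i\rangle$. We call this the *two-forward version*.

**Theorem 3.2 (Upper bound).** *Let $s$ be an integer with $1\le s\le\min\{\kappa,N\}$. In every dimension, Algorithm 1 solves $\mathcal P(\Delta,\beta,\sigma,k)$ with*
$$O\big(N(\kappa^2/s+ks)\big)\text{ backward passes},\qquad O(Nks^2)\text{ forward passes},$$
*and no repeated backward pass. The two-forward version solves it with $O(N(\kappa^2/s+ks^2))$ minibatches, each receiving one backward pass and at most two forward passes.*

### 3.3 A matching lower bound

**Theorem 3.3 (Lower bound).** *For every $\delta\in(0,1]$ there is $c>0$ with the following property. Let $s$ be a real number, and suppose*
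$$1\le s\le\kappa\le cN,\qquad N^\delta\le ks\le d.$$
*Consider any algorithm that uses at most*

- *$cN\kappa^2/s$ backward passes, of which at most $cNs$ are repeated, and*
- *$cNks^2$ forward passes.*

*On some problem in $\mathcal P(\Delta,\beta,\sigma,k)$, its output satisfies $\|\nabla F(\hat w)\|\ge2\varepsilon$ with probability at least $0.9$.*

The hard population loss has curvature $\beta/s$, so it may occupy $ks$ dimensions. It hides about $N/s$ vectors, and a constant fraction of them must be learned. Learning one takes about $\kappa^2$ backward passes or $ks^3$ forward passes. There may be far more hidden vectors than dimensions, so we arrange them in a tree whose branches share coordinates.

Theorems 3.2 and 3.3 match when $\kappa\le cN$, $d\ge ks$ and
$$\max\{1,N^\delta/k\}\le s\le\kappa/\sqrt k.$$
Eliminating $s$ from $B\asymp N\kappa^2/s$ and $Q\asymp Nks^2$ gives $B^2Q\asymp kN^3\kappa^4$ on this range.

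### 3.4 The optimal rate for the AdaZo-SAM budget

Let $T^*$ be the least number of minibatches needed to solve $\mathcal P(\Delta,\beta,\sigma,k)$ when each receives at most one backward pass and two forward passes.

**Corollary 3.4.** *For every $\delta\in(0,1)$ there is $c>0$ such that, if $\max\{1,N^\delta\}\le\kappa\le cN$ and $d\ge k+(k\kappa)^{2/3}$, then*
$$T^*=\Theta\!\left(\min\left\{\frac{\Delta\beta\sigma^2}{\varepsilon^4},\ \frac{k^{1/3}\Delta\beta\sigma^{4/3}}{\varepsilon^{10/3}}\right\}\right).$$
*The implied constants depend only on $\delta$.*

Any larger fixed number of forward passes changes only the constants. For $\sigma^2=\Delta\beta$, large $T$ and sufficiently high dimension, the best worst-case value of $\mathbb E\|\nabla F(\hat w)\|^2$ after $T$ minibatches is therefore
$$\Theta\big(\Delta\beta\min\{T^{-1/2},\ k^{1/5}T^{-3/5}\}\big).$$

A projected gradient reveals no more than a full one, so Theorem 3.3 also applies to LORENZA, with one qualification. Each subspace refresh in LORENZA differentiates its minibatch a second time, and the theorem allows $cNs$ such refreshes. A refresh on a separate minibatch counts as an ordinary backward pass.

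## 4 Discussion

On the class studied here, two forward passes per minibatch lower the dimension-free exponent from $4$ to $10/3$ at fixed effective rank. No choice of perturbation, subspace or optimizer lowers it further.

The results concern stationarity and say nothing about flatness or generalization. Algorithm 1 stores $O(ks)$ full vectors, so it does not meet LORENZA's memory budget. The effective-rank condition is imposed on the population loss, and the sample losses in our construction need not satisfy it. We leave open whether the exponent improves when every sample loss has low effective rank.

## A Proofs

### A.1 Proof of Theorem 3.2

Write $\|v\|_H^2=v^\top Hv$. Let $\Sigma_t$ be the covariance of $\nabla f(w_t;\xi)$ for fixed $w_t$.

**Lemma A.1.** *Conditionally on the history before step $t$,*
$$\mathbb E[(I-P_t)\Sigma_t(I-P_t)]\preceq\frac{2\sigma^2}{n}I.$$

*Proof.* Extend the differences to an independent sequence $\zeta_1,\dots,\zeta_n$, and let $\Pi_j$ project onto the span of the first $j$. The residuals $r_j=(I-\Pi_{j-1})\zeta_j$ are orthogonal and have norm at most $2\sigma$. Hence $\sum_jr_jr_j^\top\preceq4\sigma^2I$. By independence,
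$$\mathbb E\,r_jr_j^\top=2\,\mathbb E[(I-\Pi_{j-1})\Sigma_t(I-\Pi_{j-1})].$$
Average over $j$ and use $P_t=\Pi_J$. ∎

Fix an epoch and put $X_t=\beta^2\,\mathbb E\|w_t-w_0\|^2/s^2$. Let $\mathcal G_t$ be generated by $P_t$ and the history before step $t$. Decompose
$$v_t=\nabla F(w_t)+e_t+\omega_t,\qquad \omega_t=v_t-\mathbb E[v_t\mid\mathcal G_t].$$

**Lemma A.2.** *Both versions of Algorithm 1 satisfy*
$$\mathbb E\|e_t\|^2\le\frac{\varepsilon^2}{12},\qquad
\mathbb E\|\omega_t\|^2\le\frac{s(\varepsilon^2+2X_t)}{12},\qquad
\mathbb E\|\omega_t\|_H^2\le\frac{\beta(2\varepsilon^2+3X_t)}{12}.$$

*Proof.* First replace the finite differences by exact directional derivatives. Then $\mathbb E[Z_t\mid\mathcal G_t]=P_t(\nabla F(w_t)-\nabla F(w_0))$. It follows that $e_t=P_t(\bar g-\nabla F(w_0))$ and $\mathbb E\|e_t\|^2\le\sigma^2/(sb)$.

For an orthogonal projector $P$, a vector $u\sim\mathcal N(0,P)$ and a matrix $A\succeq0$, the Gaussian fourth-moment formula gives
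$$\mathbb E[\langle a,u\rangle^2u^\top Au]=\|Pa\|^2\operatorname{tr}(AP)+2a^\top PAPa. \tag{2}$$
Take $P=P_t$, which has rank at most $n-1$. The right side is at most $2n\|a\|^2$ for $A=I$, and at most $3k\beta\|a\|^2$ for $A=H$. We apply this to $a=\nabla f(w_t;\xi_i)-\nabla f(w_0;\xi_i)$, whose norm is at most $\beta\|w_t-w_0\|$.

Given $\mathcal G_t$, the vectors $\hat g_t$ and $Z_t$ are independent. Using Lemma A.1 for the second estimate, we obtain
$$\mathbb E\|\omega_t\|^2\le\frac{\sigma^2}{b}+\frac{2ns^2X_t}{\ell},\qquad
\mathbb E\|\omega_t\|_H^2\le\frac{2k\beta\sigma^2}{nb}+\frac{3k\beta s^2X_t}{\ell}.$$
Substituting the parameters gives all three claims with $48$ in place of $12$.

Each central difference has error at most $\beta\mu\|u_i\|^2/2$, and $\mathbb E\|u_i\|^6\le(n+3)^3$. Restoring the finite differences therefore changes $Z_t$ by at most $\varepsilon/7<\varepsilon/\sqrt{48}$ in $L^2$. The same bound holds for the conditional mean of this change and for its centered part. The triangle inequality in $L^2$, together with $H\preceq\beta I$, finishes the proof. ∎

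Let $G=s^{-1}\sum_{t<s}\mathbb E\|\nabla F(w_t)\|^2$ and $X=\max_{t<s}X_t$. Both are finite by induction over the steps. We have
$$w_t-w_0=-\eta\sum_{i<t}\big(\nabla F(w_i)+e_i+\omega_i\big),$$
and the $\omega_i$ are martingale differences. Hence
$$X\le\frac34\left(G+\frac{\varepsilon^2}{12}+\frac{\varepsilon^2+2X}{12}\right),\qquad\text{so}\qquad X\le G+\frac{\varepsilon^2}{6}. \tag{3}$$

Next apply (1), the bound $\eta\beta\le1$, and the identity $2\langle g,g+e\rangle=\|g\|^2+\|g+e\|^2-\|e\|^2$. They give
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\frac\eta2\Big(\mathbb E\|\nabla F(w_t)\|^2-\mathbb E\|e_t\|^2-\eta\,\mathbb E\|\omega_t\|_H^2\Big).$$
Summing over the epoch and using Lemma A.2 and (3),
$$\mathbb EF(w_s)\le\mathbb EF(w_0)-\frac{s}{4\beta}\left(\frac78G-\frac3{16}\varepsilon^2\right).$$
Summing over the epochs yields
$$\frac78\,\mathbb E\|\nabla F(\hat w)\|^2\le\frac{4\beta\Delta}{Ms}+\frac3{16}\varepsilon^2\le\frac7{16}\varepsilon^2.$$

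There are $Ms\le17N$ updates. Including its share of the snapshot, each uses at most $2b+2n$ backward passes and $4\ell$ forward passes. In the two-forward version, each uses at most $2b+2n+\ell$ minibatches. ∎

### A.2 Proof of Theorem 3.3

The auxiliary notation here is independent of Section A.1. We build an unscaled instance from positive integers $L,m,p,D$ with $Lmp\le D$, and choose them in Step 5. Constants $C,C_1,C_2,c_0$ depend only on $L$.

#### Step 1: The population loss

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\bar\Gamma=1-\Gamma$ and
$$\pi(z)=\bar\Gamma(\|z\|-9)\,z,\qquad W(z)=\int_0^{\|z\|}\Gamma(r-8)\,dr,\qquad \Phi(t)=\int_0^t\Gamma(|r|-1)\,dr.$$
The map $\pi$ is the identity on the ball of radius $9$, and $\|\pi\|\le10$. The first two derivatives of $\pi$ and $W$ have operator norms bounded independently of the dimension. The function $\Phi$ is nondecreasing, vanishes on $[-1,1]$, and has slope $1$ on $[2,\infty)$. Also $\Phi(4)\ge2$ and $\Phi(10)\le9$.

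The variable is $w=(x,y)$. Here $y\in\mathbb R^D$, and $x$ consists of blocks $x_{h,i}\in\mathbb R^p$ for heights $0\le h<L$ and indices $1\le i\le m$. The total dimension is $d_0\le2D$. Put $R_h=m^{h/2}$.

Take a complete ordered $m$-ary tree whose root $o$ has height $L$. It has $K=m^L$ leaves, all at height $0$. Each non-root node $\nu$ carries a unit vector $v_\nu\in\mathbb R^p$. Each leaf $\lambda$ also carries a vector $u_\lambda\in\mathbb R^D$.

If $\nu$ has height $h$ and is the $i$-th child of its parent, define its *counter* and *selector* by
$$a_\nu=\langle v_\nu,\pi(x_{h,i}/R_h)\rangle,\qquad
g_\nu=\bar\Gamma(a_\nu-2)\,\bar\Gamma\Big(2\sum_{\tau<\nu}\bar\Gamma(a_\tau-3)^2\Big).$$
The sum runs over the earlier siblings of $\nu$. On the closed support of $g_\nu$, we have $a_\nu\le3$ and the sum is at most $1/2$. But $a_\nu\le3$ makes the sum at least $1$ for every later sibling. Thus **the selectors of siblings have disjoint closed supports**.

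Define the *progress* of a leaf and of an internal node by
$$A_\lambda=\langle u_\lambda,\pi(y)\rangle,\qquad A_\nu=\frac1m\sum_{\tau\text{ child of }\nu}\Phi(a_\tau).$$
Set $S_\lambda=A_\lambda$ at the leaves. For a node $\nu$ of height $h+1$, set
$$S_\nu=M_hm^{h+1}A_\nu+Y_\nu,\qquad
Y_\nu=\sum_{\tau\text{ child of }\nu}g_\tau\big[S_\tau+m^h\,\Gamma(A_\tau-1)(a_\tau+10)\big]. \tag{4}$$
The unscaled population loss is
$$U=-S_o+M_*\Big(W(y)+\sum_{h,i}m^hW(x_{h,i}/R_h)\Big).$$
Informally, each node activates its first unfinished child. Progress in that child reveals the direction that advances its counter, which then activates the next child.

**Lemma A.3.** *There are positive constants $M_0,\dots,M_{L-1},M_*$, depending only on $L$, such that the following hold whenever $\frac12\le\|u_\lambda\|\le2$ for all leaves.*

*(a) $U$ is $C$-smooth and $U(0)-\inf U\le CK$.*

*(b) $\|\nabla U\|\ge\frac14$ wherever $A_o<2$.*

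*Proof.* Call $\psi$ *regular at scale $R$* if $|\psi|+R\|\nabla\psi\|+R^2\|\nabla^2\psi\|\le C$ everywhere. This property is preserved by sums and products of boundedly many functions and by composition with fixed smooth functions. It is also preserved by sums of any number of uniformly regular functions with disjoint closed supports.

Counters of height $h$ are regular at scale $R_h$. Let $\Sigma$ denote the sum inside a selector of that height. Siblings use different blocks, so $\|\nabla\Sigma\|^2\le C\Sigma/R_h^2$ and $\|\nabla^2\Sigma\|\le C/R_h^2$. Since $\bar\Gamma(2\Sigma)$ vanishes for $\Sigma\ge1/2$, selectors are regular at scale $R_h$. The progress of a node of height $h+1$ averages $m$ functions on different blocks, so it is regular at scale $\sqrt mR_h=R_{h+1}$.

We claim that $m^{-h}S_\tau$ is regular at scale $R_h$ for every node $\tau$ of height $h$. This holds at the leaves. If it holds at height $h$, disjointness shows that $m^{-h}Y_\nu$ is regular at scale $R_h$. Dividing by $m$ gives a function regular at scale $R_{h+1}$, and (4) completes the induction.

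The same reasoning gives $|\partial Y_\nu/\partial a_\tau|\le C'_hm^h$ for each child $\tau$, where $C'_h$ depends only on $M_0,\dots,M_{h-1}$. Choose $M_h=C'_h+1$. Then
$$\partial S_\nu/\partial a_\tau\ge m^h\qquad\text{whenever }a_\tau\ge2. \tag{5}$$

For $\nu$ of height $h+1$, the gradients of $S_\nu$ and $m^{h+1}A_\nu$ in a single block $x_{h,i}$ have norm at most $Cm^h/R_h=CR_h$. Each ancestor has at most one child with a nonzero selector. So (4) gives $\|\nabla_{x_{h,i}}S_o\|\le CR_h$, and likewise $\|\nabla_yS_o\|\le C$. Choose $M_*$ to exceed these constants by $1$. Part (a) now follows from the regularity of $m^{-L}S_o$ and from $W\ge0$.

For (b), suppose that $\|\nabla U\|<\frac14$ and $A_o<2$ at some point. Since $\|\nabla W(z)\|=1$ for $\|z\|\ge9$, the choice of $M_*$ forces $\|y\|<9$ and $\|x_{h,i}\|<9R_h$. Thus every occurrence of $\pi$ is locally the identity.

We will use the following fact. For a unit vector $v$ and $\alpha,\omega\ge0$,
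$$\langle v,z\rangle\le4\quad\Longrightarrow\quad\|-\alpha v+\omega\nabla W(z)\|\ge\alpha/2. \tag{6}$$
Indeed, $\nabla W(z)$ is a nonnegative multiple of $z$. If it is nonzero, then $\|z\|>8$, so the angle between $v$ and $z$ is at least $60^\circ$.

Walk down from the root, maintaining two properties: the current node $\nu$ has $A_\nu<2$, and all selectors on the path to $\nu$ equal $1$. With the blocks of height at least that of $\nu$ held fixed, (4) gives
$$S_o=\text{const}+S_\nu+\theta\,\Gamma(A_\nu-1)\qquad\text{for some }\theta\ge0. \tag{7}$$

Suppose $\nu$ is internal, with children of height $h$. The last term of (7) is nondecreasing in each child's counter. If a child had $a_\tau\in[2,4]$, then (5) and (6) would give a gradient of norm at least $R_h/2$ in its block. So each child's counter is below $2$ or above $4$.

Since $A_\nu<2\le\Phi(4)$, some counter is below $2$. Let $\tau$ be the first such child. Near the current point, $g_\tau=1$ and the selectors of its siblings vanish. If $A_\tau\ge2$, then (4) gives $\partial S_\nu/\partial a_\tau\ge m^h$, and (6) again gives a contradiction. Hence $A_\tau<2$, and we move to $\tau$.

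The walk ends at a leaf $\lambda$. There (7) gives $\nabla_yS_o=\alpha u_\lambda$ with $\alpha\ge1$. Moreover, $\langle u_\lambda/\|u_\lambda\|,y\rangle<4$. By (6), $\|\nabla_yU\|\ge\|u_\lambda\|/2\ge\frac14$, a contradiction. ∎

#### Step 2: The sample losses

Let $G_\lambda$ be the product of the selectors on the path to $\lambda$. These products have disjoint closed supports and are regular at scale $1$. Define
$$\varphi(w)=\big(G_\lambda(x)\,\pi(y)\big)_\lambda\in\mathbb R^{KD}.$$
Its Jacobian satisfies $\|\varphi'(w)\|\le C$. With $u=(u_\lambda)_\lambda$, expanding (4) gives $U=U_0-\langle u,\varphi\rangle$. The map $\varphi$ does not depend on $u$, and $U_0$ depends on $u_\lambda$ only through the factor $\Gamma(A_\lambda-1)$.

A minibatch is a pair $\xi=(z,z')\in\mathbb R^{KD}\times\mathbb R^{d_0}$. With $s'=c_0s$ and $\kappa'=c_0\kappa$, put
$$\hat f(w;\xi)=U_0(w)-\langle u+s'z,\varphi(w)\rangle+\kappa'\langle z',w\rangle. \tag{8}$$
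Suppose that
$$\tfrac12\le\|u_\lambda\|\le2,\qquad \|z_\lambda\|\le2\quad\text{for all }\lambda,\qquad \|z'\|\le3. \tag{9}$$
Then $\langle z,\varphi\rangle$ is regular at scale $1$. Since $1\le s\le\kappa$, we can fix $c_0>0$ and $C_1\ge1$ such that:

- $U$ is $C_1$-smooth and $U(0)-\inf U\le C_1K$;
- $\hat f(\cdot;\xi)$ is $C_1s$-smooth;
- $\|\nabla\hat f-\nabla U\|\le\kappa/8$.

In Steps 3 and 4, the $v_\nu$ are uniform on the sphere, and all coordinates of $u$ and of the minibatches are $\mathcal N(0,1/D)$. All these variables are independent. We impose (9) in Step 5.

Fix the algorithm's random seed and count its output as a final, unanswered query. Let $\bar T$ bound the number of queries. Call a node $\nu$ *reached* if $A_\nu\ge1$ at some query point.

#### Step 3: Reaching the root requires many leaves

**Lemma A.4.** *Outside an event of probability at most $2LK\bar Te^{-p/200}$, reaching the root implies reaching at least $9^{-L}K$ leaves.*

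*Proof.* Say that a non-root node $\nu$ is *guessed* if some query has $|a_\nu|\ge1$ while all earlier queries have $A_\nu<1$.

Near a point with $|a_\nu|<1$ and $A_\nu<1$, the loss is unchanged if $v_\nu$ is replaced by $0$. So if $\nu$ is guessed, the run with $v_\nu=0$ agrees with the actual run through the choice of the first query with $|a_\nu|\ge1$. The queries of the modified run are independent of $v_\nu$. The spherical cap bound and $\|\pi\|\le10$ show that $\nu$ is guessed with probability at most $2\bar Te^{-p/200}$. There are at most $LK$ non-root nodes.

Suppose no node is guessed. If an internal node has $A_\nu\ge1$ at a query, at least $m/9$ of its children have $a_\tau>1$ there. Each of those children has therefore been reached. Apply this at all $L$ levels. ∎

#### Step 4: Most reached leaves require much information

Let $B$ bound the number of backward passes that are not repeated. Regard a repeated backward pass as $d_0$ directional derivatives. Let $Q'$ bound the total number of these derivatives and of forward passes.

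By (8), each scalar answer on a minibatch is a term from $U_0$ plus an inner product with $(u/s'+z,\ z')$. The other vector in this inner product is
$$(-s'\varphi(w),\ \kappa'w)\quad\text{for a value},\qquad(-s'\varphi'(w)e,\ \kappa'e)\quad\text{for a derivative along }e.$$
Let $\Pi_j(t)$ project onto the span of the vectors used on minibatch $j$ during the first $t$ queries. Let $J_\lambda$ embed $\mathbb R^D$ as the block of $\mathbb R^{KD}\times\mathbb R^{d_0}$ indexed by $\lambda$. Define
$$\Lambda_\lambda(t)=\frac1{s'^2}\sum_jJ_\lambda^\top\Pi_j(t)J_\lambda,\qquad I_\lambda(t)=\operatorname{tr}\Lambda_\lambda(t).$$
The quantity $I_\lambda(t)$ is nondecreasing in $t$.

**Lemma A.5.** *On every run and at every time,*
$$\sum_\lambda I_\lambda(t)\le C_2\left(\frac{DB}{\kappa^2}+\frac{Q'}{s^2}\right).$$

*Proof.* Choose an orthonormal basis of the range of $\Pi_j(t)$. The contribution of minibatch $j$ is $s'^{-2}$ times the total squared norm of the $\mathbb R^{KD}$ components of this basis.

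Its first backward pass, if there is one, spans $\{(-s'\varphi'(w)e,\kappa'e):e\in\mathbb R^{d_0}\}$. Begin the basis with $d_0\le2D$ vectors from this subspace. Each has first component of squared norm at most $Cs'^2/\kappa'^2$. Every other scalar answer, whether earlier or later, adds at most one basis vector, whose first component has norm at most $1$. Sum over $j$. ∎

For $\gamma>0$, call a leaf *cheap* if it is first reached at a query $t$ with $I_\lambda(t-1)\le\gamma D$.

**Lemma A.6.** *Each leaf is cheap with probability at most $400\gamma+\bar Te^{-D/800}$.*

*Proof.* Fix $\lambda$. Condition on all the $v_\nu$ and on the vectors $u_{\lambda'}$ for $\lambda'\ne\lambda$. Modify the loss by replacing $\Gamma(A_\lambda-1)$ with $0$. The two runs agree through the choice of the first query with $A_\lambda\ge1$, so it suffices to consider the modified run.

Every answer is now an affine function of the Gaussian vector formed by $u_\lambda$ and the minibatches. Its coefficients are determined by the earlier answers. By induction on the queries, the posterior is the Gaussian obtained by conditioning on the same linear equations as if they had been fixed in advance.

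The answers on minibatch $j$ are equivalent to observing $\Pi_j(t)(J_\lambda u_\lambda/s'+\xi_j)$. The posterior covariance of $u_\lambda$ is therefore
$$V_t=D^{-1}\big(I+\Lambda_\lambda(t)\big)^{-1}.$$
In particular, $V_t\preceq I/D$ and $1-\operatorname{tr}V_t\le I_\lambda(t)/D$.

Stop the run before answering the first query that would make $I_\lambda$ exceed $\gamma D$. This decision does not depend on that query's answer. The posterior means $\hat u_t$ of the stopped run form a martingale, and
$$\mathbb E\|\hat u_t\|^2=1-\mathbb E\operatorname{tr}V_t\le\gamma.$$
By Doob's inequality, $\max_t\|\hat u_t\|\ge1/20$ has probability at most $400\gamma$.

Outside this event, $\lambda$ can be cheap only if some query chosen by the stopped run satisfies
$$\langle u_\lambda-\hat u_{t-1},\pi(y_t)\rangle\ge\tfrac12.$$
Given the earlier answers, the left side is a centered Gaussian of variance at most $100/D$. The inequality thus has probability at most $e^{-D/800}$ for each $t$. A union bound finishes the proof. ∎

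Put $\vartheta=9^{-L}$ and $\gamma=\vartheta/40000$. Suppose that
$$\bar Te^{-D/800}\le\frac{\vartheta}{100},\qquad 2LK\bar Te^{-p/200}\le\frac1{100}, \tag{10}$$
$$C_2\left(\frac B{\kappa^2}+\frac{Q'}{Ds^2}\right)\le\frac{\vartheta\gamma K}{2}. \tag{11}$$
By Lemma A.6, the expected number of cheap leaves is at most $\vartheta K/50$. So with probability at least $0.96$, fewer than $\vartheta K/2$ leaves are cheap. By Lemma A.5 and (11), at most $\vartheta K/2$ leaves are reached without being cheap. Lemma A.4 now gives
$$\Pr(\text{the root is reached})\le0.05. \tag{12}$$

#### Step 5: Parameters, truncation and scaling

Choose
$$L=\lceil2/\delta\rceil,\qquad D=\lfloor ks/2\rfloor,\qquad m=\left\lfloor\Big(\frac N{64C_1^2s}\Big)^{1/L}\right\rfloor,\qquad p=\left\lfloor\frac D{Lm}\right\rfloor.$$
For small $c$, the assumption $s\le cN$ gives $m\ge1$. Hence
$$2^{-L}\frac N{64C_1^2s}\le K\le\frac N{64C_1^2s}.$$
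Also $ks\ge N^\delta\ge c^{-\delta}$, so $ks$ is as large as we wish when $c$ is small. Since $m\le N^{\delta/2}\le\sqrt{ks}$, we then have $p\ge\sqrt{ks}/(4L)$.

The budgets give $B\le cN\kappa^2/s$. Since $d_0\le ks$, they also give $Q'\le2cNks^2$. Thus (11) holds for small $c$. Moreover, $\kappa\le N\le(ks)^{1/\delta}$, so $K$ and $\bar T$ are bounded by a power of $ks$ that depends only on $\delta$. Thus (10) also holds for small $c$.

Now condition $u$ and each minibatch on their respective bounds in (9). The minibatches remain independent and symmetric, so $\mathbb E_\xi\hat f=U$. A run uses at most $\bar T$ minibatches. By concentration of Gaussian norms, conditioning changes the joint law by at most $CK\bar Te^{-D/C}\le0.05$ in total variation. By (12) and Lemma A.3(b), the output satisfies $\|\nabla U\|\ge\frac14$ with probability at least $0.9$.

Finally, set
$$r=\frac{8C_1s\varepsilon}{\beta},\qquad f(w;\xi)=8\varepsilon r\,\hat f(w/r;\xi),$$
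and let $f$ ignore the remaining $d-d_0$ coordinates. The bounds of Step 2 give the following.

- Every sample loss is $\beta$-smooth.
- The gradient noise is at most $\varepsilon\kappa=\sigma$.
- The initial gap is at most $64C_1^2sK\varepsilon^2/\beta\le\Delta$.
- $F$ is $(\beta/s)$-smooth and depends on $d_0\le ks$ coordinates. So (1) holds with $H$ equal to $\beta/s$ times the projector onto them, and $\operatorname{tr}H\le k\beta$.

The problem therefore belongs to $\mathcal P(\Delta,\beta,\sigma,k)$, and $\|\nabla F(\hat w)\|\ge2\varepsilon$ with probability at least $0.9$. This holds for every seed. Averaging over the seed and then fixing the hidden vectors gives a single problem with this property. ∎

### A.3 Proof of Corollary 3.4 and Table 1

Take $s=\max\{1,(\kappa^2/k)^{1/3}\}$. Then $s\le\kappa$ and
$$N^{2\delta/3}\le\kappa^{2/3}\le ks\le d,\qquad ks^2\ge\kappa^2/s=\min\{\kappa^2,\ k^{1/3}\kappa^{4/3}\}.$$
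An algorithm with $T$ minibatches uses at most $T$ backward passes and $2T$ forward passes. Theorem 3.3, applied with $2\delta/3$, gives $T^*=\Omega(N\kappa^2/s)$.

For $k\le\kappa^2$, the matching upper bound is Theorem 3.2 with epoch length $\lfloor s\rfloor$. For $k>\kappa^2$, it is the $O(N\kappa^2)$ bound for SGD (Ghadimi and Lan, 2013). This proves the corollary.

In Table 1, we have $N\asymp\varepsilon^{-2}$ and $\kappa\asymp\varepsilon^{-1}$. Taking $s=\kappa$ in Theorem 3.3 gives $\Omega(kN\kappa^2)$ for forward passes alone. It also gives $\Omega(N\kappa)$ for backward passes alone, even if they are repeated. Taking $s=N^{\delta/2}$ for small $\delta$, and applying the theorem with $\delta/2$, gives the second row.

The upper bounds in the second and fourth rows are those of Ghadimi and Lan (2013) and Fang et al. (2018). For the first row, (1) and (2) with $P=I$ show that a step $-\eta\langle\nabla f(w;\xi),u\rangle u$ changes $F$ in expectation by at most
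$$-\eta\|\nabla F(w)\|^2+\tfrac32\eta^2k\beta\big(\sigma^2+\|\nabla F(w)\|^2\big).$$
Choosing $\eta=1/(6k\beta\kappa^2)$ and a sufficiently small finite-difference radius gives $O(kN\kappa^2)$ forward passes. ∎
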